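# When the multilevel Gauss-Newton method solves image registration problems globally

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the multilevel Gauss-Newton method on a Gaussian pyramid for planar periodic hyperelastic registration, with exact integrals and linear solves and a fixed regularization parameter. The reference is the template composed with a diffeomorphism from a bounded $C^{1,1}$ class. The template is Hölder continuous with exponent $\alpha<1/2$ and satisfies two nondegeneracy conditions, which hold almost surely after an arbitrarily small random perturbation. Suppose that the coarsest grid is fine enough and the deformation is small enough, with both thresholds independent of the final resolution. We prove that one full step per level, starting from zero, recovers the deformation up to a vanishing fraction of a pixel. Further steps converge to the global minimizer of the nonconvex discrete problem at a resolution-independent linear rate. For small regularization parameters, large deformations are handled by a bounded number of starting points and of damped steps per level. Without coarse levels, the number of steps grows at least like a power of the resolution. For $\alpha>1/2$, minimizers do not recover the deformation unless it is a critical point of the regularizer.

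**Keywords** Image registration · Multilevel strategy · Gauss-Newton method · Global optimization · Iteration complexity

## 1 Introduction

Two images of one object can be compared point by point only after the motion between them has been removed. Computing this motion is the purpose of image registration. In medical applications the motion is usually nonrigid, and a computed transformation is acceptable only if it does not fold.

Given a template $T$ and a reference $R$, the variational approach looks for a displacement $u$ that solves

$$\min_u\ J(u)\equiv\frac12\int_\Omega\big(T(x+u(x))-R(x)\big)^2dx+\lambda S(u)\quad\text{s.t.}\quad\det(I+\nabla u)>0, \tag{1}$$

where $S$ is a regularizer, such as the hyperelastic energy of [4]. The usual solver discretizes (1) on a hierarchy of grids, smooths the images accordingly, and applies Gauss-Newton steps with an Armijo line-search from the coarsest grid to the finest [12, 16].

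Problem (1) is nonconvex, and a related discrete matching problem is NP-complete [13]. Chen, Grapiglia, Yuan and Zhang [6] accelerated the solver by subspace steps. They proved that, on a fixed grid, $\mathcal O(\epsilon^{-2})$ iterations yield a point that is nearly critical or nearly infeasible. Such a bound depends on the grid and makes no use of the coarse levels. It does not say whether the computed point is a minimizer, or whether it is close to the true motion.

Stronger guarantees are known in other settings. Lefébure and Cohen [15] gave sufficient conditions, under a local rigidity hypothesis, for a Fourier-based multiscale scheme of their own to reach a global minimum. Vural and Frossard [18] analyzed hierarchical alignment for transformations with a fixed number of parameters, and Buchanan et al. [3] treated affine registration of spike images. Kruse et al. [14] proved near-optimality of a frequency-marching method for rotations, under assumptions on the objective at every level. Modin, Nachman and Rondi [17] studied multiscale expansions of diffeomorphisms built from exact minimizers. We know of no earlier proof that the multilevel Gauss-Newton method finds the global minimizer of (1) as the number of unknowns grows.

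In this paper, we give such a proof for periodic planar images, assuming that integrals and linear systems are computed exactly. We take $R=T\circ\varphi$, with $\varphi$ in a bounded class of $C^{1,1}$ diffeomorphisms, and $T\in C^\alpha$ with $\alpha<1/2$. The template must be textured at all small scales and have no symmetries. Both properties are generic (Proposition 1). Let $h$ be the final pixel size and $\gamma=\min\{\alpha,1-2\alpha\}$. The results are as follows.

- From a good point on one fixed, sufficiently fine coarse grid, a bounded number of damped steps per level gives the uniform error $\mathcal O(h^{1+\gamma}|\log h|^{3/2})$. The iterates stay away from folding, and $\lambda$ need not tend to zero (Theorem 1).
- If $\lambda S(\varphi-\mathrm{id})$ is below a fixed threshold, the global minimum is reached within $\epsilon$ after $\mathcal O(\log(1/\epsilon))$ finest-level steps, uniformly in $h$. For small deformations it suffices to start from zero and take one full step per level. In general, a finite set of starting points independent of $h$ suffices (Theorem 3).
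- On a single level, Gauss-Newton started from zero needs at least a multiple of $h^{\alpha-1}$ steps to recover a nontrivial deformation. Subspace steps cannot reduce this below a multiple of $h^{2(\alpha-1)/3}$ (Theorem 4).
- The exponent $1/2$ cannot be increased (Proposition 2).

The main obstacle is that smoothing does not commute with warping. At the true deformation, the residual on each level can be as large as the effect of a one-pixel shift. We show that it nevertheless exerts almost no force on average, and that the Hessian is close to the Gauss-Newton matrix of a differently smoothed template. The proof uses increments in the manner of the commutator estimate of Constantin, E and Titi [9]. We also use the exponential weights of Combes and Thomas [8] and the classical nested iteration argument [1]. Recovery at fixed $\lambda$ is an exact penalty effect, analogous to the one for convex problems in [5].

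Section 2 states the algorithm and the assumptions. Section 3 contains the convergence analysis, and Section 4 the two negative results. Section 5 discusses what remains open.

## 2 Optimization method

### 2.1 Multilevel Gauss-Newton algorithm

Let $\Omega=\mathbb R^2/\mathbb Z^2$. We identify functions on $\Omega$ with periodic functions and write $\|\cdot\|_s$ for the $L^s(\Omega)$ norm. All squares are axis-parallel. Fix $\nu>0$ and $\lambda\in(0,1]$; larger $\lambda$ reduce to this case by scaling the intensities. We use the length and volume terms of the hyperelastic regularizer [4]:

$$S(u)=\int_\Omega\tfrac12|\nabla u|^2+\psi(\det(I+\nabla u)),\qquad\psi(s)=\nu\frac{(s-1)^4}{s^2}. \tag{2}$$

On $(0,\infty)$, $\psi$ is the square of a nonnegative convex function. It is therefore convex, and it satisfies

$$\psi'^2\le2\psi\psi'',\qquad s^2+s^{-2}\le C(1+\psi(s)). \tag{3}$$

On level $l$, put $h=h_l=2^{-l}$ and cut each grid square of side $h$ along the same diagonal. Let $\mathcal V_l$ be the space of continuous piecewise affine vector fields on this mesh, and let $I_l$ be nodal interpolation. The feasible set is

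$$X_l=\{u\in\mathcal V_l:\det(I+\nabla u)>0\}.$$

For $u\in X_l$, the map $\mathrm{id}+u$ is a homeomorphism of $\Omega$. Indeed, it is open, and almost every point has exactly one preimage because its degree is one.

Let $G_P$ be the centred Gaussian density with covariance $P$. The image pyramid is defined by

$$T^P(y)=\int_{\mathbb R^2}G_P(a)T(y+ha)\,da,\qquad T_l=T^I,\qquad R_l=R^I. \tag{4}$$

The discrete problem is to minimize over $X_l$ the function

$$J_l(u)=\frac12\int_\Omega\big(T_l(x+u)-R_l\big)^2+\lambda S(u). \tag{5}$$

Adding a constant in $\mathbb Z^2$ to $u$ does not change $J_l$. With $F=I+\nabla u$, the Gauss-Newton form is

$$\begin{aligned}H_l(u)(v,w)={}&\int_\Omega(\nabla T_l(x+u)\cdot v)(\nabla T_l(x+u)\cdot w)\\&+\lambda\int_\Omega\nabla v:\nabla w+\psi''(\det F)(\operatorname{cof}F:\nabla v)(\operatorname{cof}F:\nabla w).\end{aligned} \tag{6}$$

**Algorithm 1** (Multilevel Gauss-Newton Method)

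**Step 0** Choose levels $N_0\le N$, a point $u_{N_0,0}\in X_{N_0}$, an integer $K\ge1$, $\bar t\in(0,1]$ and $\eta\in(0,1/4]$. Set $l:=N_0$ and $k:=0$.

**Step 1** Solve $H_l(u_{l,k})(d,\cdot)=-J_l'(u_{l,k})$ for $d\in\mathcal V_l$.

**Step 2** Take the largest $t\in\{\bar t,\bar t/2,\bar t/4,\dots\}$ for which $u_{l,k}+td\in X_l$ and

$$J_l(u_{l,k}+td)\le J_l(u_{l,k})+\eta tJ_l'(u_{l,k})d. \tag{7}$$

**Step 3** Set $u_{l,k+1}=u_{l,k}+td$ and $k:=k+1$. If $l<N$ and $k=K$, set $u_{l+1,0}=u_{l,K}$, $l:=l+1$ and $k:=0$. Return to Step 1.

All the systems solved on levels $l<N$ together have at most $\frac K3\dim\mathcal V_N$ unknowns.

### 2.2 Assumptions

Fix $\Lambda\ge2$. Let $\mathcal U$ be the set of $u\in C^{1,1}(\Omega;\mathbb R^2)$ with $|u|,|\nabla u|,|\nabla^2u|\le\Lambda$ and $\det(I+\nabla u)\ge1/\Lambda$. This set is compact in $C^1$, and the maps $\mathrm{id}+u$ are uniformly bi-Lipschitz diffeomorphisms. We use four assumptions.

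**A1** $T\in C^\alpha(\Omega)$, with $0<\alpha<1/2$.

**A2** There are $\mu,z_0>0$ and $\beta\in(0,\alpha)$ such that, for $0<|z|\le z_0$ and every square $Q$ of side at least $|z|^{1-\beta}$,

$$\int_Q(T(x+z)-T(x))^2dx\ge\mu|z|^{2\alpha}|Q|.$$

**A3** If $w\in H^1(\Omega;\mathbb R^2)$ and $T(x+w(x))=T(x)$ a.e., then $w$ is a constant in $\mathbb Z^2$.

**A4** $R=T\circ\varphi$, where $\varphi=\mathrm{id}+u^\dagger$ and $u^\dagger\in\mathcal U$.

Assumption A2 survives, with $\mu/4$ in place of $\mu$, any perturbation of Hölder seminorm at most $\sqrt\mu/2$. By the next result, it therefore holds on an open dense subset of $C^\alpha$. Random wavelet series are a standard tool for statements of this kind; see, e.g., [7].

Let $\Psi$ be the tensor square of a compactly supported $C^1$ orthonormal wavelet [10], with support in $\{|x|\le L\}$. For $2^j>4L$, let $\Psi_{jk}$ be the periodization of $\Psi(2^jx-k)$. The functions $2^j\Psi_{jk}$ are orthonormal.

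**Proposition 1** *Let $0<\alpha<1/2$, $T_0\in C^\alpha(\Omega)$ and $\sigma>0$. If the $\xi_{jk}$ are independent and uniform on $[-1,1]$, then*

$$T=T_0+\sigma\sum_{j,k}2^{-\alpha j}\xi_{jk}\Psi_{jk}$$

*satisfies $\|T-T_0\|_{C^\alpha}\le C\sigma$, and A1–A3 hold almost surely.*

*Proof* The norm bound follows from $\sum_j2^{-\alpha j}\min\{1,2^j|z|\}\le C|z|^\alpha$. Put $c_{jk}(g)=2^{(2+\alpha)j}\int g\Psi_{jk}$, so that $c_{jk}(T)=c_{jk}(T_0)+\sigma\xi_{jk}$.

To prove A2, fix $\beta\in(0,\alpha)$. Let $j$ be large, let $3L\le2^j|z|\le6L$, and let $Q$ be a dyadic square with side between $2^{-j(1-\beta)}/8$ and $2^{-j(1-\beta)}/4$. Select $n\ge c4^j|Q|\ge c4^{\beta j}$ indices $k$, at mutual distances at least $9L$, with $\operatorname{supp}\Psi_{jk}\subset Q$. The translates of the selected supports by $z$ miss all selected supports. Hence, given the unselected coefficients, the variables

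$$Y_k=c_{jk}(T(\cdot+z)-T)$$

are independent and uniform on intervals of length $2\sigma$. By Hoeffding's inequality, at least half of them exceed $\sigma/4$ in modulus, except with probability $e^{-n/8}$. Bessel's inequality then gives

$$\int_Q(T(x+z)-T(x))^2dx\ge4^{-(1+\alpha)j}\sum_kY_k^2\ge c\sigma^2|z|^{2\alpha}|Q|.$$

By the Borel-Cantelli lemma, this holds almost surely for all large $j$, all such $Q$, and all $z$ in a net of mesh $4^{-j}$. Passing to arbitrary $z$ changes the increment by $\mathcal O(4^{-\alpha j})=o(|z|^\alpha)$. Every square of side at least $|z|^{1-\beta}$ contains disjoint squares $Q$ that fill a quarter of its area. Thus A2 holds.

Suppose now that A3 fails. An $H^1$ field with values in $\mathbb Z^2$ is constant, so $w\notin\mathbb Z^2$ on a set of positive measure. Sobolev functions are differentiable in the $L^1$ sense almost everywhere [11, Section 6.1]. Hence there is an affine map $\mathcal A(x)=y_0+A_0(x-x_0)$, with $y_0-x_0\notin\mathbb Z^2$, such that the mean of $|x+w-\mathcal A|$ over $\{|x-x_0|<s\}$ is $o(s)$. By Jensen's inequality, the mean of $|T-T\circ\mathcal A|$ is $o(s^\alpha)$. Consequently $c_{jk}(T-T\circ\mathcal A)\to0$ as $j\to\infty$, uniformly for $|k-2^jx_0|\le3$, where the integral is taken near $x_0$.

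Fix an integer $n$ and consider parameters $x_0,y_0\in[0,1]^2$ and $|A_0|\le n$ with $\operatorname{dist}(y_0-x_0,\mathbb Z^2)\ge1/n$. They admit a net of mesh $8^{-i}$ with at most $C_n8^{8i}$ points. For a net point, put $k_j=\lfloor2^jx_0\rfloor$ and consider the event

$$|c_{jk_j}(T)-c_{jk_j}(T\circ\mathcal A)|\le8^{-9}\sigma\quad\text{for all }i<j\le2i.$$

For large $i$, the second coefficients involve $T$ only near $y_0$, so they do not depend on the $i$ variables $\xi_{jk_j}$. The event therefore has probability at most $8^{-9i}$. Almost surely, for all large $i$ it occurs at no net point. However, rounding $\mathcal A$ to the net changes these coefficients by at most $C_n4^{\alpha i}8^{-\alpha i}\to0$. A failure of A3 would thus produce such an event for some $n$ and every large $i$. □

## 3 Convergence analysis

Throughout this section, A1, A2 and A4 hold. Constants $C,c>0$ depend only on $T,\nu,\Lambda$ and the parameters in A1–A2; further dependence is shown by a subscript. The lemmas are stated for all sufficiently large $l$. This threshold, and the terms $o(1)$ as $l\to\infty$, may depend on $\lambda$ and on fixed parameters such as $M$. They are uniform in $u^\dagger\in\mathcal U$ and in all other variables.

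### 3.1 Estimates for the pyramid

Define

$$\rho=h^{1-\alpha},\qquad\gamma=\min\{\alpha,1-2\alpha\},\qquad m(z)=\min\{|z|^2/\rho^2,\ |z|^{2\alpha}\}.$$

The two terms of (6) balance at the length $\rho$, which is much larger than $h$. Put $A=\nabla\varphi$, $B=AA^T$ and $\Sigma=(I+B)/2$. The matrices $I$, $B(x)$ and $\Sigma(x)$ are Lipschitz in $x$ and lie in a fixed compact convex set of positive definite matrices. Derivatives of $G_P$ have zero integral, so for $P,P'$ in this set and $1\le n\le3$, A1 gives

$$|T^P-T|\le Ch^\alpha,\qquad|\nabla^nT^P|\le Ch^{\alpha-n},\qquad|\nabla T^P-\nabla T^{P'}|\le C|P-P'|/\rho. \tag{8}$$

Smoothing does not increase the Hölder seminorm, so also $(T^P(y+z)-T^P(y))^2\le Cm(z)$. Since $|\varphi(x+ha)-\varphi(x)-hA(x)a|\le Ch^2|a|^2$, we have

$$|R_l(x)-T^{B(x)}(\varphi(x))|\le Ch^{2\alpha}. \tag{9}$$

Let $r$ be the power of two in $[\rho/l^2,2\rho/l^2)$. We call the dyadic squares of side $r$ *windows*. Note that $r/h^{1-\beta}\to\infty$. If $Q$ is a window or $Q=\Omega$, and $v_Q$ is the mean of $v\in\mathcal V_l$ on $Q$, the discrete Sobolev inequality [2, Section 4.9] gives

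$$\|v-v_Q\|_{L^\infty(Q)}\le C\sqrt l\,\|\nabla v\|_{L^2(Q)}. \tag{10}$$

The first lemma says that the texture survives smoothing.

**Lemma 1** *Let $P(x)\equiv I$ or $P(x)=\Sigma(x)$, and let $M\ge1$. For every window $Q$ and $|z|\le Mh$,*

$$\int_Q\big(T^{P(x)}(\varphi(x)+z)-T^{P(x)}(\varphi(x))\big)^2dx\ge c\,m(z)|Q|, \tag{11}$$

*with $c$ independent of $M$. Moreover, with $q(x)=(\nabla T^{P(x)})(\varphi(x))$, $s\in\{1,2\}$ and $v\in W^{1,s}(\Omega;\mathbb R^2)$,*

$$\rho^{-s}\int_\Omega|v|^s\le C\int_\Omega|q\cdot v|^s+|\nabla v|^s. \tag{12}$$

*Proof* Freezing $P$ at the centre of $Q$ changes the increment by at most $Cr|z|/\rho=o(1)m(z)^{1/2}$. We may thus take $P$ constant. The set $\varphi(Q)$ contains a square of side $cr$; let $Q'$ be the concentric square of half that side. For $z\ne0$, let $n\ge1$ be the least integer with $n|z|\ge C_1h$, where $C_1$ is a large constant. Then $n|z|\le\max\{M,2C_1\}h$, so A2 applies to $nz$ and $Q'$. By the triangle inequality and (8),

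$$\begin{aligned}n\|T^P(\cdot+z)-T^P\|_{L^2(\varphi(Q))}&\ge\|T^P(\cdot+nz)-T^P\|_{L^2(Q')}\\&\ge(\sqrt\mu\,|nz|^\alpha-Ch^\alpha)|Q'|^{1/2}\ge c|nz|^\alpha|Q|^{1/2}.\end{aligned}$$

Either $n=1$ or $n\le2C_1h/|z|$. In both cases $n^{\alpha-1}|z|^\alpha\ge c\,m(z)^{1/2}$, and a change of variables proves (11).

Letting $z\to0$ along a ray gives $\int_Q|q\cdot z|^s\ge c\rho^{-s}|z|^s|Q|$ for all $z$ when $s=2$. The case $s=1$ follows from $|q|\le C/\rho$. Take $z=v_Q$, apply Poincaré's inequality with $r\le\rho$, and sum over the windows to obtain (12). □

We now compare the misfit on level $l$ with a misfit that vanishes at the true deformation. Define

$$f(x,\zeta)=\tfrac12\big(T_l(\varphi(x)+\zeta)-R_l(x)\big)^2,\qquad\tilde f(x,\zeta)=\tfrac12\big(T^{\Sigma(x)}(\varphi(x)+\zeta)-T^{\Sigma(x)}(\varphi(x))\big)^2.$$

The first term of $J_l(u)$ is $\int f(x,u-u^\dagger)$. Let $\partial$ denote differentiation in $\zeta$. By (8) and (9),

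$$|\partial^nf(x,\zeta)|\le C_Mh^{2\alpha-n}\qquad(|\zeta|\le Mh,\ 0\le n\le3). \tag{13}$$

The derivatives of $f$ and $\tilde f$ need not be close pointwise. The following key lemma shows that they are close on average.

**Lemma 2** *For $n\in\{1,2\}$, $|\zeta|\le Mh$ and every $g\in BV(\Omega)$, with total variation $\mathrm{TV}(g)$,*

$$\Big|\int_\Omega g(x)\,\partial^n(f-\tilde f)(x,\zeta)\,dx\Big|\le C_Mh^{2\alpha-n}\big(h\,\mathrm{TV}(g)+h^\alpha\|g\|_1\big). \tag{14}$$

*Proof* Call a kernel $\chi(x,a)$ admissible if $\int\chi(x,a)\,da=0$ and $|\chi|+|\nabla_x\chi|\le C_Me^{-|a|}$. Put

$$\chi[T](x)=\int\chi(x,a)T(\varphi(x)+ha)\,da,\qquad D(y,z)=(T(y+z)-T(y))^2.$$

For admissible $\chi_1,\chi_2$, the vanishing integrals give

$$\chi_1[T]\,\chi_2[T]=-\frac12\iint\chi_1(x,a)\chi_2(x,b)\,D\big(\varphi(x)+hb,\,h(a-b)\big)\,da\,db.$$

Let $\mathcal B(\chi_1,\chi_2)(x)$ be the same expression with $\varphi(x)+hb$ replaced by $\varphi(x)$. For fixed $a,b$, the function

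$$\tilde g=\big(g\,\chi_1(\cdot,a)\chi_2(\cdot,b)/\det A\big)\circ\varphi^{-1}$$

satisfies $\mathrm{TV}(\tilde g)\le C_Me^{-|a|-|b|}(\mathrm{TV}(g)+\|g\|_1)$. Moving the translation onto $\tilde g$, we obtain

$$\Big|\int_\Omega\tilde g(y)\big(D(y+hb,z)-D(y,z)\big)dy\Big|\le C|z|^{2\alpha}h|b|\,\mathrm{TV}(\tilde g).$$

Taking $z=h(a-b)$ and integrating in $a,b$ yields

$$\Big|\int_\Omega g\big(\chi_1[T]\chi_2[T]-\mathcal B(\chi_1,\chi_2)\big)\Big|\le C_Mh^{1+2\alpha}(\mathrm{TV}(g)+\|g\|_1). \tag{15}$$

By (8) and (9), replacing $R_l$ with $T^B(\varphi)$ changes $\partial^nf$ by $\mathcal O(h^{3\alpha-n})$, which (14) allows. After this replacement, both $f$ and $\tilde f$ have the form $\frac12\chi[T]^2$, where

$$\chi(x,a)=G_P(a-s)-G_{P'}(a),\qquad s=\zeta/h,$$

and $(P,P')$ equals $(I,B)$ and $(\Sigma,\Sigma)$, respectively. This kernel and its first two $s$-derivatives are admissible. By Leibniz's rule and (15), we may replace $\partial^n(\chi[T]^2)$ with $\partial^n\mathcal B(\chi,\chi)$, again with an error allowed by (14).

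Finally, $\mathcal B(\chi,\chi)(x)$ is the integral of $-\frac12D(\varphi(x),ha)$ against the autocorrelation of $\chi(x,\cdot)$, which is

$$G_{2P}(a)+G_{2P'}(a)-G_{P+P'}(a-s)-G_{P+P'}(a+s).$$

The terms containing $s$ depend only on $P+P'$, and this sum is $I+B$ in both cases. Hence the two expressions $\partial^n\mathcal B(\chi,\chi)$ coincide. □

The regularizer is handled by the standard null Lagrangian argument.

**Lemma 3** *Let $u,v,w$ be Lipschitz fields with $\varepsilon=\|\nabla(u-u^\dagger)\|_\infty\le c$, for a small constant $c$, and let $F=I+\nabla u$. Then*

$$|S'(u)v|\le C\int_\Omega|v|+|\nabla(u-u^\dagger)||\nabla v|, \tag{16}$$

$$\Big|\int_\Omega\psi'(\det F)\operatorname{cof}\nabla v:\nabla w\Big|\le C\|\nabla v\|_2\big(\|w\|_2+\varepsilon\|\nabla w\|_2\big). \tag{17}$$

*If $\det(F+\nabla w)>0$ a.e., then also*

$$S(u+w)-S(u)-S'(u)w\ge\tfrac14\|\nabla w\|_2^2-C\|w\|_2^2. \tag{18}$$

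*Proof* For $u=u^\dagger$, the coefficients in (16) and (17) are Lipschitz. Both bounds then follow by integration by parts, using $\operatorname{div}\operatorname{cof}\nabla v=0$ for the second. Passing to $u$ changes the coefficients by at most $C|\nabla(u-u^\dagger)|$.

Next, $\det(F+\nabla w)=\det F+\operatorname{cof}F:\nabla w+\det\nabla w$. By convexity of $\psi$, the left side of (18) is at least $\int\frac12|\nabla w|^2+\psi'(\det F)\det\nabla w$. Since $2\det\nabla w=\operatorname{cof}\nabla w:\nabla w$, (17) and Young's inequality give (18). □

### 3.2 Iteration count

An error that is small in the mean may still exceed a pixel somewhere. We therefore need a norm that controls all locations at once. Put

$$\|v\|_\rho^2=\int_\Omega|\nabla v|^2+\rho^{-2}|v|^2,\qquad\|v\|_{\infty,h}=\|v\|_\infty+h\|\nabla v\|_\infty,$$

and write $\|v\|_{\rho,\tau}$ when the integral is restricted to a triangle $\tau$.

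Let $H^\dagger=H_l(u^\dagger)$. Let $\tilde H$ be the same form with $\nabla T_l(\varphi)$ replaced by $(\nabla T^\Sigma)(\varphi)$. By (8) and (12), both $H^\dagger(v,v)$ and $\tilde H(v,v)$ lie between $c\lambda\|v\|_\rho^2$ and $C\|v\|_\rho^2$. The operator $\Pi=(H^\dagger)^{-1}\tilde H$ on $\mathcal V_l$ is self-adjoint for $H^\dagger$. In the operator norm of $H^\dagger$, and for some $\kappa=\kappa_\lambda\ge2$, these bounds and (8) give

$$\operatorname{spec}\Pi\subset[1/\kappa,\kappa],\qquad\|I-\Pi\|\le C_\lambda\|\nabla u^\dagger\|_\infty. \tag{19}$$

For $p\in\Omega$ and $v\in\mathcal V_l$, define

$$\omega_p(x)=e^{-\operatorname{dist}(x,p)/(l\rho)},\qquad W_pv=I_l(\omega_pv),\qquad|v|_l^2=\sup_pH^\dagger(W_pv,W_pv).$$

**Lemma 4** *Let $v,w\in\mathcal V_l$.*

*(a) Up to factors $C_\lambda$, $|v|_l^2$ is equivalent to $\sup_p\int\omega_p^2(|\nabla v|^2+\rho^{-2}|v|^2)$.*

*(b) We have*

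$$\|v\|_\infty\le C_\lambda\sqrt l\,|v|_l,\quad h\|\nabla v\|_\infty\le C_\lambda|v|_l,\quad|v|_l\le Cl(\|v\|_\infty+\rho\|\nabla v\|_\infty),\quad|v|_{l+1}\le C_\lambda|v|_l.$$

*(c) If $E=\sum_\tau E_\tau$ is a sum of bilinear forms with $|E_\tau(v,w)|\le C\|v\|_{\rho,\tau}\|w\|_{\rho,\tau}$, then*

$$E(W_p^{-1}v,W_pw)=E(v,w)+o(1)\|v\|_\rho\|w\|_\rho.$$

*Proof* On a triangle $\tau$, the weight equals a constant $\omega_\tau$ times $1+\mathcal O(h/(l\rho))$. The inverse inequality for affine functions gives, on $\tau$,

$$W_p^{\pm1}v=\omega_\tau^{\pm1}(v+v_\pm),\qquad\|v_\pm\|_{\rho,\tau}\le\frac Cl\|v\|_{\rho,\tau}. \tag{20}$$

Summing over $\tau$ proves (a) and (c). At a node $p$ we have $v(p)=(W_pv)(p)$, so (10) gives the first bound in (b). The second follows from (a), because $\nabla v$ is constant on each triangle. The third follows from (20) and $\|\omega_p\|_2\le Cl\rho$. For the last, use (a) and note that $l\rho$ decreases with $l$, while $1/\rho$ at most doubles. □

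Consider the convex set

$$\mathcal N_l=\{u\in\mathcal V_l:|u-I_lu^\dagger|_l\le h/l\}.$$

We have $\|I_lu^\dagger-u^\dagger\|_{\infty,h}\le Ch^2$. By Lemma 4(b), every $u\in\mathcal N_l$ therefore satisfies

$$\|u-u^\dagger\|_\infty=o(h),\qquad\|\nabla(u-u^\dagger)\|_\infty=o(1). \tag{21}$$

In particular, $\det(I+\nabla u)\ge1/(2\Lambda)$ on $\mathcal N_l$.

**Lemma 5** *For $u\in\mathcal N_l$, $v,w\in\mathcal V_l$ and $W\in\{I,W_p\}$,*

$$\begin{aligned}H_l(u)(W^{-1}v,Ww)&=H^\dagger(v,w)+o(1)\|v\|_\rho\|w\|_\rho,\\J_l''(u)(W^{-1}v,Ww)&=\tilde H(v,w)+o(1)\|v\|_\rho\|w\|_\rho.\end{aligned} \tag{22}$$

*Moreover,*

$$|J_l'(I_lu^\dagger)W_pw|\le Clh^{1+\gamma}\|w\|_\rho. \tag{23}$$

*Proof* By (8), (13) and Lemma 4(c), it suffices to prove (22) for $W=I$. The first line follows from (8) and (21). In the second, (13) and (21) allow us to replace $\partial^2f(x,u-u^\dagger)$ with $\partial^2f(x,0)$. Apply Lemma 2 to $g=v_iw_j$, for which

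$$\mathrm{TV}(g)\le2\rho\|v\|_\rho\|w\|_\rho,\qquad\|g\|_1\le\rho^2\|v\|_\rho\|w\|_\rho.$$

It replaces $\partial^2f(x,0)$ with $\partial^2\tilde f(x,0)=\nabla T^\Sigma(\varphi)\nabla T^\Sigma(\varphi)^T$ at the cost $Ch^\alpha\|v\|_\rho\|w\|_\rho$. The term of $S''$ omitted in (6) is the integral in (17), which is $o(1)\|v\|_\rho\|w\|_\rho$. This proves (22).

Since $\partial\tilde f(x,0)=0$, Lemma 2 together with (13), (16) and the interpolation bound gives

$$|J_l'(I_lu^\dagger)v|\le Ch^{2\alpha}\|\nabla v\|_1+C(1+h^{3\alpha-1})\|v\|_1.$$

For $v=W_pw$, (20) and the Cauchy-Schwarz inequality give $\|\nabla v\|_1+\rho^{-1}\|v\|_1\le Cl\rho\|w\|_\rho$. The resulting bound is $Cl(h^{1+\alpha}+h^{2-2\alpha})\|w\|_\rho$. □

**Lemma 6** *The function $J_l$ has exactly one critical point $u_l^*$ in $\mathcal N_l$, and*

$$|u_l^*-I_lu^\dagger|_l\le C_\lambda lh^{1+\gamma}. \tag{24}$$

*Fix $\theta\in(0,1)$, and suppose that $\|I-\bar t\,\Pi\|\le\theta^2$ and $\|\bar t\,\Pi\|\le5/4$. If $|u-u_l^*|_l\le h/(2l)$, then the Gauss-Newton step $d$ at $u$ is accepted with $t=\bar t$, and*

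$$|u+\bar td-u_l^*|_l\le\theta|u-u_l^*|_l.$$

*Proof* Let $H$ be $H^\dagger$, or $H_l(u)$ with $u\in\mathcal N_l$. Let $E$ be the average of $J_l''$ along a segment in $\mathcal N_l$. By (22) and Lemma 4(c), $W_pH^{-1}EW_p^{-1}=\Pi+o(1)$ in operator norm. Taking the supremum over $p$, we obtain

$$|v-tH^{-1}Ev|_l\le\big(\|I-t\Pi\|+o(1)\big)|v|_l\qquad(0<t\le1). \tag{25}$$

Thus $u\mapsto u-\kappa^{-1}(H^\dagger)^{-1}J_l'(u)$ has Lipschitz constant at most $1-\kappa^{-2}+o(1)$ on $\mathcal N_l$. By (23) and Lemma 4(c), it moves the centre of $\mathcal N_l$ by at most $C_\lambda lh^{1+\gamma}=o(h/l)$. Banach's fixed point theorem gives $u_l^*$ and (24).

For the second assertion, note that $u\in\mathcal N_l$ and $J_l'(u)=E(u-u_l^*)$ for an average $E$ as above. Hence (25) gives the contraction, and the segment from $u$ to $u+\bar td$ lies in $\mathcal N_l\subset X_l$. Since $J_l'(u)d=-H_l(u)(d,d)$, Taylor's formula and (22) give

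$$J_l(u+\bar td)-J_l(u)\le-\bar t\,\big(1-\tfrac58-o(1)\big)H_l(u)(d,d).$$

As $\eta\le1/4$, condition (7) holds. □

We can now follow the iterates through the levels.

**Theorem 1** *Suppose that A1, A2 and A4 hold. There are $l_0$, $K$, $\bar t$, $\theta\in(0,1)$ and $c_1,\delta_1>0$, independent of $u^\dagger\in\mathcal U$, with the following property. If $N\ge N_0\ge l_0$ and*

$$\|u_{N_0,0}-I_{N_0}u^\dagger\|_{W^{1,\infty}}\le c_12^{-N_0}N_0^{-2}, \tag{26}$$

*then Algorithm 1 never backtracks, all iterates satisfy $\det(I+\nabla u_{l,k})\ge1/(2\Lambda)$, and*

$$\|u_l^*-u^\dagger\|_{\infty,h_l}\le C'l^{3/2}h_l^{1+\gamma},\qquad\|u_{l,k}-u_l^*\|_{\infty,h_l}\le C'\theta^kl^{3/2}h_l^{1+\gamma}. \tag{27}$$

*Here $C'$ may depend on $\lambda$ and $N_0$, but not on $l,k,N$ or $u^\dagger$. If $\|\nabla u^\dagger\|_\infty\le\delta_1$, one may take $K=1$ and $\bar t=1$.*

*Proof* Let $C_2\ge1$ be such that $|v|_{l+1}\le C_2|v|_l$. In general, choose $\bar t=1/\kappa$, $\theta^2=1-\kappa^{-2}$, and $K$ with $C_2\theta^K\le1/8$. For the last assertion, choose $K=\bar t=1$ and $\theta=1/(8C_2)$, and take $\delta_1$ so small that (19) gives $\|I-\Pi\|\le\theta^2$. Lemma 6 applies in both cases.

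Put $e_l=|u_{l,0}-u_l^*|_l$. For small $c_1$ and large $l_0$, (24), (26) and Lemma 4(b) give $e_l\le h_l/(2l)$ at $l=N_0$. Suppose that this holds on a level $l<N$. Lemma 4(b) gives $|I_lu^\dagger-I_{l+1}u^\dagger|_{l+1}\le Clh_l^{2-\alpha}$. Combining this with Lemma 6, we obtain

$$e_{l+1}\le C_2\theta^Ke_l+|u_l^*-u_{l+1}^*|_{l+1}\le\tfrac18e_l+C_\lambda lh_l^{1+\gamma}\le\frac{h_{l+1}}{2(l+1)}.$$

By induction, Lemma 6 applies to every iterate. Since $2^{-1-\gamma}\ge1/4$, the same recursion gives $e_l\le C_{\lambda,N_0}lh_l^{1+\gamma}$. Lemma 4(b) and (24) now yield (27). □

### 3.3 Global optimality

So far, $u_l^*$ has been compared only with points less than a pixel away. We next compare it with all feasible points in an $L^2$ ball of fixed radius. Put $y=\mathrm{id}+u_l^*$ and, for $w\in\mathcal V_l$,

$$\Delta_w=T_l(y+w)-T_l(y),\qquad\mathcal E_Q^0=\int_Q\Delta_w^2+\rho^{-2}\min\{|w|,h\}^2,\qquad\mathcal E=\mathcal E^0_\Omega+\|\nabla w\|_2^2.$$

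Note that $\mathcal E>0$ unless $w=0$.

**Lemma 7** *There is a constant $M_0\ge1$ with the following property. For each $\varepsilon\in(0,1]$ there is $\varepsilon_0>0$, independent of $\lambda$ and $l$, such that $\|w\|_2\le\varepsilon_0$ implies*

$$\|w\|_2^2+\int_{\{|w|>M_0h\}}|w|\le\varepsilon\mathcal E, \tag{28}$$

$$h^{2\alpha}\,|\{|w|>Mh\}|\le\big(CM^{-2\alpha}+o(1)\big)\mathcal E\qquad(M\ge M_0). \tag{29}$$

*Proof* We first show that, for a large constant $M_0$ and a small constant $z_1\le1$,

$$|\{\delta<|w|\le2\delta\}|\le C\delta^{-2\alpha}\mathcal E\qquad(M_0h\le\delta\le z_1). \tag{30}$$

Tile $\Omega$ by squares $Q$ of side comparable to $\delta^{1-\beta}$, so large that each $\varphi(Q)$ contains a square of side $(4\delta)^{1-\beta}$. Let $z=w_Q$. If $|z|\notin[\delta/2,4\delta]$, then $|w-z|\ge\delta/2$ on the part of the set in (30) that lies in $Q$. By Poincaré's inequality, this part has area at most $C\delta^{-2\beta}\int_Q|\nabla w|^2$.

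Otherwise, A1, A2, (8) and (21) give

$$c\delta^{2\alpha}|Q|\le\int_Q(T(\varphi+z)-T(\varphi))^2\le C\int_Q\Delta_w^2+h^{2\alpha}+|w-z|^{2\alpha}.$$

The term $h^{2\alpha}$ is absorbed if $M_0$ is large. For the last term, use $|w-z|^{2\alpha}\le(s\delta)^{2\alpha}+(s\delta)^{2\alpha-2}|w-z|^2$ with a small constant $s$. Poincaré's inequality then gives

$$|Q|\le C\delta^{-2\alpha}\int_Q\Delta_w^2+C\delta^{-2\beta}\int_Q|\nabla w|^2.$$

Summing over $Q$ proves (30), because $\beta<\alpha$.

Let $0<z_2\le z_1$. Since $2\alpha<1$, dyadic summation of (30) gives

$$\int_{\{M_0h<|w|\le z_2\}}|w|+|w|^2\le Cz_2^{1-2\alpha}\mathcal E.$$

Also, $\int_{\{|w|\le M_0h\}}|w|^2\le M_0^2\rho^2\mathcal E$. Ladyzhenskaya's inequality $\|w\|_4^4\le C\|w\|_2^2\|w\|_{H^1}^2$ gives

$$\int_{\{|w|>z_2\}}|w|+|w|^2\le2z_2^{-3}\|w\|_4^4\le Cz_2^{-3}\varepsilon_0^2(\|w\|_2^2+\mathcal E).$$

Choosing first $z_2$ and then $\varepsilon_0$ proves (28). For (29), sum (30) over $\delta=2^iMh\le z_1$ and use $|\{|w|>z_1\}|\le z_1^{-2}\|w\|_2^2\le C\mathcal E$. □

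**Theorem 2** *Suppose that A1, A2 and A4 hold. There is $\varepsilon_0>0$, independent of $\lambda$ and $u^\dagger$, such that for all large $l$,*

$$J_l(u_l^*+w)-J_l(u_l^*)\ge c\lambda\mathcal E\qquad\text{whenever }u_l^*+w\in X_l\text{ and }\|w\|_2\le\varepsilon_0.$$

*Proof* Let $\varepsilon\in(0,1]$ and $M\ge2M_0$ be parameters to be chosen, and take $\varepsilon_0$ from Lemma 7. Put $e=u_l^*-u^\dagger$ and $\Phi(x)=\partial f(x,e(x))$. On a window $Q$, the quantity $h^{2\alpha}|Q|$ is comparable to $h^2/l^4$. We have

$$|\Phi|\le Ch^{2\alpha-1},\qquad\Big|\int_Q\Phi\Big|=o(h^{2\alpha-1})|Q|,\qquad\int_Q|\nabla e|^2=o(h^{2\alpha})|Q|. \tag{31}$$

The first two estimates follow from (13), (21) and Lemma 2 with $g=1_Q$. The third follows from (24), Lemma 4(a) and the interpolation bound.

Define $w_1\in\mathcal V_l$ by projecting the nodal values of $w$ onto the disc of radius $2Mh$, and put $w_2=w-w_1$. Then $|w_1|\le2Mh$ and $|\nabla w_2|\le C|\nabla w|$. Since $J_l'(u_l^*)w_1=0$,

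$$J_l(u_l^*+w)-J_l(u_l^*)=\int_\Omega\Gamma+\lambda\big[S(u_l^*+w)-S(u_l^*)-S'(u_l^*)w\big]+\lambda S'(u_l^*)w_2, \tag{32}$$

where $\Gamma=f(x,e+w)-f(x,e)-\Phi\cdot w_1$. The residual $T_l(y)-R_l$ is $\mathcal O(h^\alpha)$, so

$$\Gamma\ge\tfrac14\Delta_w^2-Ch^{2\alpha}-\Phi\cdot w_1. \tag{33}$$

Call a window $Q$ *rough* if $\int_Q|\nabla w|^2\ge h^2/l^2$. On any other window, (10) gives $|w-z|=o(h)$, where $z=w_Q$. Call such a window *far* if $|z|\ge Mh$, and *near* otherwise.

*Rough windows.* Here $h^{2\alpha}|Q|\le Cl^{-2}\int_Q|\nabla w|^2$. Hence (31) and (33) give

$$\int_Q\Gamma\ge\tfrac14\mathcal E^0_Q-o(1)\int_Q|\nabla w|^2.$$

*Far windows.* Here $w_1$ is within $o(h)$ of a constant of length at most $2Mh$. By (31), $\int_Q\Phi\cdot w_1=o(h^{2\alpha})|Q|$. Therefore

$$\int_Q\Gamma\ge\tfrac14\mathcal E_Q^0-Ch^{2\alpha}|Q|,$$

with $C$ independent of $M$. Far windows lie in $\{|w|>Mh/2\}$, so (29) bounds their total area.

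*Near windows.* Here $w_1=w$, and thus $\Gamma=\Gamma_0(x,w)$ with

$$\Gamma_0(x,\zeta)=f(x,e+\zeta)-f(x,e)-\Phi\cdot\zeta=\int_0^1(1-s)\,\partial^2f(x,e+s\zeta)\zeta\cdot\zeta\,ds.$$

Take $\zeta=z$. Remove $e$ using (13) and (21), and apply Lemma 2 with $g=1_Q$. Since $\tilde f$ and $\partial\tilde f$ vanish at $\zeta=0$, Lemma 1 gives

$$\int_Q\Gamma_0(x,z)=\int_Q\tilde f(x,z)+o(1)\rho^{-2}|z|^2|Q|\ge c\,m(z)|Q|.$$

We used $\rho^{-2}|z|^2\le M^2m(z)$, and $c$ is independent of $M$. By (13) and Poincaré's inequality,

$$|\Gamma_0(x,w)-\Gamma_0(x,z)|\le C_M\rho^{-2}\big(|z||w-z|+|w-z|^2\big),\qquad\rho^{-2}\int_Q|w-z|^2\le\frac C{l^4}\int_Q|\nabla w|^2.$$

As $m^{1/2}$ is subadditive, we also have $\mathcal E_Q^0\le C\int_Qm(w)\le Cm(z)|Q|+C\rho^{-2}\int_Q|w-z|^2$. Together these estimates give

$$\int_Q\Gamma\ge c\,\mathcal E^0_Q-o(1)\int_Q|\nabla w|^2.$$

Summing over all windows, we find

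$$\int_\Omega\Gamma\ge c\,\mathcal E^0_\Omega-\big(CM^{-2\alpha}+o(1)\big)\mathcal E. \tag{34}$$

By (18) and (28), the bracket in (32) is at least $\frac14\|\nabla w\|_2^2-C\varepsilon\mathcal E$. The field $w_2$ vanishes outside the union $U$ of the rough and far windows, and the estimates above give $h^{2\alpha}|U|\le C\mathcal E$. Hence, by (28) and (31),

$$\|w_2\|_1\le\varepsilon\mathcal E+3Mh|U|\le(\varepsilon+o(1))\mathcal E,\qquad\int_U|\nabla e||\nabla w_2|=o(1)\mathcal E.$$

By (16), $|S'(u_l^*)w_2|\le(C\varepsilon+o(1))\mathcal E$. Inserting these bounds and (34) into (32), we obtain

$$J_l(u_l^*+w)-J_l(u_l^*)\ge\big(c\lambda-C\lambda\varepsilon-CM^{-2\alpha}-o(1)\big)\mathcal E.$$

Choose $\varepsilon$ small, independently of $\lambda$, then $M$ large, and finally $l$ large. □

Our main result combines Theorems 1 and 2.

**Theorem 3** *Suppose that A1–A4 hold. There is $s_0>0$, independent of $\lambda$ and $u^\dagger$, and for each $\lambda\in(0,1]$ there is $l_0$, independent of $u^\dagger$, such that the following holds for $N\ge N_0\ge l_0$.*

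*(a) If $\lambda S(u^\dagger)\le s_0$, then $u_N^*$ is the global minimizer of $J_N$ on $X_N$, unique up to constants in $\mathbb Z^2$. Every run covered by Theorem 1 satisfies (27) and*

$$J_N(u_{N,k})-\min_{X_N}J_N\le C''\theta^{2k}, \tag{35}$$

*with $C''$ and $\theta<1$ independent of $N$, $k$ and $u^\dagger$.*

*(b) If $\|u^\dagger\|_{W^{1,\infty}}\le\frac12c_12^{-N_0}N_0^{-2}$, these conclusions hold for the run with $u_{N_0,0}=0$, $K=1$ and $\bar t=1$.*

*(c) If $\lambda\sup_{\mathcal U}S\le s_0$, there is a finite set $Z\subset X_{N_0}$, independent of $N$ and $u^\dagger$, such that these conclusions hold for at least one starting point in $Z$. In particular, the least objective value among the runs from $Z$ satisfies (35).*

*Proof* Let $\varepsilon_0$ be as in Theorem 2, and put $\bar S=\sup_{\mathcal U}S<\infty$. We claim that there is $s_0>0$ such that, for all $u^\dagger\in\mathcal U$ and $u\in H^1$, the conditions

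$$\tfrac12\|\nabla u\|_2^2\le\bar S+1,\qquad\tfrac12\|T(\mathrm{id}+u)-T\circ\varphi\|_2^2\le2s_0 \tag{36}$$

imply $\|u-u^\dagger-n\|_2<\varepsilon_0/2$ for some $n\in\mathbb Z^2$.

If not, take counterexamples with $s_0\to0$, and translate each $u$ by an integer vector so that its mean is bounded. Along a subsequence, $u$ converges weakly in $H^1$ and strongly in $L^2$, and $u^\dagger$ converges in $C^1$. In the limit, $T(\mathrm{id}+u)=T\circ\varphi$. Applying A3 to $(u-u^\dagger)\circ\varphi^{-1}$ shows that $u-u^\dagger$ is a constant in $\mathbb Z^2$. This contradiction proves the claim.

Now let $u\in X_N$ satisfy $J_N(u)\le J_N(u_N^*)$. By (13) and (21), $J_N(u_N^*)=\lambda S(u^\dagger)+o(1)$. Hence (8) and (9) give (36) if $l_0$ is large. It follows that $\|u-n-u_N^*\|_2\le\varepsilon_0$ for some $n\in\mathbb Z^2$, and Theorem 2 forces $u=u_N^*+n$.

By Taylor's formula and (22), the left side of (35) is at most $C\|u_{N,k}-u_N^*\|_\rho^2$. By (27), this is bounded by a constant times $N^3h_N^{2\gamma}\theta^{2k}$. This proves (a).

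In (b), condition (26) holds because $\|I_{N_0}u^\dagger\|_{W^{1,\infty}}\le2\|u^\dagger\|_{W^{1,\infty}}$. For large $l_0$ we also have $\|\nabla u^\dagger\|_\infty\le\delta_1$ and $S(u^\dagger)\le s_0$. In (c), the set $I_{N_0}\mathcal U\subset X_{N_0}$ is bounded and finite-dimensional. Take for $Z$ a finite net of this set, with the mesh given in (26). □

*Remark 1* The threshold in (b) does not involve $N$. Measured in pixels of the final image, the admissible displacement thus grows in proportion to $2^N$. Part (c) requires no smallness of the deformation, since $\Lambda$ is arbitrary.

*Remark 2* The reference image enters the proofs only through (9). Theorems 1–3 therefore remain valid on the levels $l\le N$ if $R$ is corrupted by an arbitrary error of uniform norm at most $h_N^{2\alpha}$.

## 4 Lower bounds

### 4.1 Single-level methods

The next theorem shows that the coarse levels cannot be dropped. It covers the Gauss-Newton method, and also the two-step method of [6], each iteration of which consists of two steps of the form considered here.

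**Theorem 4** *Suppose that A1, A2 and A4 hold and that $l$ is large. Let $u_0=0$ and $u_{i+1}=u_i+t_id_i\in X_l$, with $t_i\in[0,1]$ and $J_l(u_{i+1})\le J_l(u_i)$. Suppose that $d_i$ minimizes $J_l'(u_i)d+\frac12H_l(u_i)(d,d)$ over some subspace of $\mathcal V_l$. Then*

$$\int_\Omega|u_k|^{2/3}\le C_\lambda k\rho^{2/3}.$$

*If every step satisfies the Armijo condition (7), the bound improves to $C_{\lambda,\eta}(k\rho)^{2/3}$.*

*Consequently, if $u^\dagger$ is fixed and is not a constant in $\mathbb Z^2$, reaching a small fixed uniform distance from $u^\dagger+\mathbb Z^2$ takes at least a multiple of $h^{-2(1-\alpha)/3}$ steps. Under (7), it takes at least a multiple of $h^{-(1-\alpha)}$ steps.*

*Proof* Put $y=\mathrm{id}+u_i$ and $H=H_l(u_i)$. Since $J_l(u_i)\le J_l(0)\le C$, (3) bounds $\nabla y$, $\det\nabla y$ and $1/\det\nabla y$ in $L^2$ by $C_\lambda$. Apply (12), with $\varphi=\mathrm{id}$ and $s=1$, to $v\circ y^{-1}$. Changing variables, we obtain

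$$\rho^{-1}\int|v|\det\nabla y\le C\int|\nabla T_l(y)\cdot v|\det\nabla y+|\nabla v||\nabla y|\le C_\lambda H(v,v)^{1/2}.$$

By Hölder's inequality,

$$\int|v|^{2/3}\le\Big(\int|v|\det\nabla y\Big)^{2/3}\Big(\int(\det\nabla y)^{-2}\Big)^{1/3}\le C_\lambda\rho^{2/3}H(v,v)^{1/3}.$$

Put $a_i=t_i^2H_l(u_i)(d_i,d_i)$. Subadditivity of $s\mapsto s^{2/3}$ gives

$$\int|u_k|^{2/3}\le C_\lambda\rho^{2/3}\sum_{i<k}a_i^{1/3}.$$

By the optimality of $d_i$, (3) and the Cauchy-Schwarz inequality,

$$H(d_i,d_i)=-J_l'(u_i)d_i\le(2J_l(u_i))^{1/2}H(d_i,d_i)^{1/2}.$$

Thus $a_i\le2J_l(0)$, which proves the first bound. Under (7) we have $\sum_ia_i\le J_l(0)/\eta$, and Hölder's inequality for sums proves the second. The last assertion follows because $\min_{n\in\mathbb Z^2}\int|u^\dagger+n|^{2/3}>0$. □

### 4.2 Smoother images

For $\alpha>1/2$, the model itself is biased at every fixed $\lambda$. No method can then both minimize $J_l$ and recover $u^\dagger$, unless $u^\dagger$ is a critical point of $S$.

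**Proposition 2** *Let $T\in C^\alpha(\Omega)$ with $1/2<\alpha\le1$. Suppose that A4 holds and $S'(u^\dagger)\ne0$. Then there is $\varepsilon>0$ such that, for all large $l$,*

$$J_l(u)\ge\inf_{X_l}J_l+\varepsilon\qquad\text{for all }u\in X_l\text{ with }\|u-u^\dagger\|_2\le\varepsilon.$$

*Proof* Choose a smooth $v$ with $S'(u^\dagger)v<0$. For small $t>0$,

$$J(u^\dagger+tv)\le\lambda S(u^\dagger)+\lambda tS'(u^\dagger)v+C_vt^{2\alpha}<\lambda S(u^\dagger).$$

Fix such a $t$. Since $J_l(I_l(u^\dagger+tv))\to J(u^\dagger+tv)$, we have $\limsup_l\inf_{X_l}J_l<\lambda S(u^\dagger)$. On the other hand, Lemma 3 does not involve $T$, and it gives

$$J_l(u^\dagger+w)\ge\lambda S(u^\dagger)-C(\|w\|_2+\|w\|_2^2)$$

for every feasible $u^\dagger+w$. The claim follows for small $\varepsilon$. □

## 5 Conclusion

For generic $C^\alpha$ images with $\alpha<1/2$, related by a $C^{1,1}$ diffeomorphism, Theorem 3 gives conditions under which the multilevel Gauss-Newton method is a global solver for the hyperelastic model. Its iteration count is then independent of the resolution, its iterates stay away from folding, and its error is a vanishing fraction of a pixel. Subspace steps on a single level cannot achieve such an iteration count.

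The analysis is asymptotic. We have not estimated $l_0$ or the size of $Z$, both of which may be very large, and we report no numerical experiments. Assumptions A1 and A2 exclude sharp edges and flat regions. Such images remain to be treated, as do the case $\alpha=1/2$, three-dimensional problems, and inexact quadrature and linear solves. It is also open whether Theorem 1 remains true when the subspace steps of [6] are added on every level.
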